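# The complexity of certifying Pareto optimality by branching in multiobjective optimization problems with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Pareto optimal solution of a multiobjective problem with equilibrium constraints (MOMPEC) need not be strongly stationary, even if the active constraint gradients are linearly independent. The exact multiplier condition involves $2^{|\beta|}$ branches, where $\beta$ is the biactive set. We study how much branching is needed to certify it. Let $d$ be the dimension of the set of biactive multipliers; for $r$ smooth objectives and smooth constraints with independent active gradients, $d\le r-1$. If every branch has a multiplier with positive objective weights, then an explicit rule certifies all branches by a tree of depth at most $d^2$, however large $\beta$ is. The objectives and inequality constraints may be nonsmooth. The exponent $2$ is optimal: there are linear problems with independent active gradients on which every such tree has depth at least $d^{2-o(1)}$. On other problems of this kind, $2^d$ multipliers serve all branches, yet every tree has $2^{\Omega(d^{3/2})}$ leaves. The depth and size bounds carry over to branch-and-bound for linear programs with few equations and arbitrarily many disjoint complementarity pairs, provided the linear relaxation has a finite value.

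**Keywords:** Equilibrium Constraints, Pareto Optimality, Upper Convexificator, B-Stationarity, Branch-and-Bound

**2020 MSC:** 90C33, 90C29, 90C57, 49J52

## 1 Introduction

We consider the multiobjective optimization problem with equilibrium constraints

$$\min\ c(z)=(c_1(z),\dots,c_r(z))\quad\text{s.t. } z\in\Omega, \tag{1.1}$$

where

$$\Omega:=\{z\in\mathbb R^n\mid a(z)\le0,\ b(z)=0,\ A(z)\ge0,\ B(z)\ge0,\ \langle A(z),B(z)\rangle=0\}.$$

Near a feasible point, $\Omega$ is a union of $2^{|\beta|}$ branches, where $\beta$ is the set of indices at which both $A_i$ and $B_i$ vanish. First-order optimality requires a multiplier on each branch. For one smooth objective and linearly independent active gradients, a single multiplier serves all branches [15, 19]. This is strong stationarity, and it fails already for two linear objectives (Example 3.4).

Pareto stationarity with positive objective weights was studied by Zhang et al. [23] for smooth data. Ansari Ardali, Zeinali and Shirdel [2] treated nonsmooth data by upper convexificators, using constraint qualifications modelled on those of Maeda [16]. Their necessary and sufficient conditions use one multiplier. For this reason the sufficient conditions need sign restrictions that a Pareto optimal solution may violate.

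Much work on the scalar problem aims to avoid enumerating the branches. Pang and Fukushima [17] do so under special constraint qualifications. Gfrerer [8] characterizes B-stationarity by directional multipliers, and Benko and Gfrerer [4] give verifiable necessary conditions. Wang and Biegler [21] use multiplier signs to simplify the test problem, and Hu et al. [11] sample branches at random. The standard exact method is to relax complementarity and branch on one pair at a time [3, 22]. Exponential lower bounds for branch-and-bound are known in integer programming [6, 12]. We know of no published upper bound for complementarity branching that depends only on the number of objectives and the degeneracy of the constraints, nor of a superexponential lower bound in these parameters.

This paper gives both. Let $d$ be the dimension of the set of multipliers of the biactive constraints.

- If every branch has a multiplier, an explicit rule certifies this by a tree of depth at most $d^2$ (Theorem 3.6). Proposition 3.3 gives assumptions under which this condition is necessary, or sufficient, for local Pareto optimality.
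- For all large $r$ and $d=r-1$, some linear problem with independent active gradients requires depth at least $d^2\,2^{-20\sqrt{\log_2d}}$, under every branching rule (Theorem 4.1(i)).
- Another such problem requires $2^{\Omega(d^{3/2})}$ leaves, although $2^d$ multipliers serve all its branches (Theorem 4.1(ii)).

Thus the worst-case depth is $r^{2-o(1)}$ for linear problems with independent active gradients, and the worst-case number of leaves is not bounded by any exponential function $C^r$.

The lower bounds borrow the pointer functions of Göös, Pitassi and Watson [9] and the recursion of Ambainis, Kokainis and Kothari [1]. Those Boolean constructions do not transfer directly. A convex combination of multipliers is again a multiplier, and in low dimension such combinations may certify a node early. The main work here is to keep the dimension small while ruling this out.

Section 2 fixes the notation. Section 3 contains the optimality conditions and the upper bound. Section 4 proves the lower bounds and treats linear programs with complementarity constraints.

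## 2 Preliminaries

We write $\operatorname{co}$, $\operatorname{cl}$ and $\operatorname{aff}$ for convex hull, closure and affine hull, and $\mathcal T(Q,z)$ for the contingent cone of $Q$ at $z$. Put $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$. Logarithms are to base $2$. The lower Dini derivative of $\Phi$ at $z$ in the direction $h$ is $\Phi^-(z;h)$. We use the following notions from [7, 13].

- A closed set $\partial^*\Phi(z)$ is an *upper convexificator* if $\Phi^-(z;h)\le\sup_{\zeta\in\partial^*\Phi(z)}\langle\zeta,h\rangle$ for all $h$.
- $\Phi$ is *$\partial^*$-quasiconvex* at $z$ if $\Phi(z')\le\Phi(z)$ implies $\langle\zeta,z'-z\rangle\le0$ for all $\zeta\in\partial^*\Phi(z)$.
- $\Phi$ is *$\partial^*$-pseudoconvex* at $z$ if $\Phi(z')<\Phi(z)$ implies $\langle\zeta,z'-z\rangle<0$ for all $\zeta\in\partial^*\Phi(z)$.

For a finite index set $\beta$, the elements of $E=\beta\times\{0,1\}$ are called *literals*. The opposite of $e=(i,v)$ is $\bar e=(i,1-v)$. We also regard $i$ as a binary variable and $(i,v)$ as the statement that it has the value $v$.

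A *partial branch* is a set $\tau\subseteq E$ containing no opposite literals. It is a *branch* if it assigns a value to every index. Two partial branches are *consistent* if their union is a partial branch; otherwise they *conflict*. A vector $y\in\mathbb R^E$ *closes* $\tau$ if

$$y(e)\ge0\quad\text{whenever }\bar e\notin\tau .$$

So $y$ closes a branch $\sigma$ exactly when $y\ge0$ on $\sigma$.

We use Helly's theorem in this form: a finite family of convex sets in a $d$-dimensional affine space with empty intersection has at most $d+1$ members with empty intersection. We also need an interpolation lemma.

**Lemma 2.1.** *Let $E$ be a finite set and $s$ a positive integer. There is a subspace $V\subseteq\mathbb R^E$ with $\dim V\le2s+1$ such that, for all $f\in\mathbb R^E$ and all $S\subseteq E$ with $|S|\le s$, some $v\in V$ satisfies $v=f$ on $S$ and $v\ge f$ on $E$.*

**Proof.** Identify the elements $e\in E$ with distinct real numbers $t_e$, and let $V$ consist of the polynomials of degree at most $2s$. Interpolate $f$ on $S$ and add a large multiple of $\prod_{e\in S}(t-t_e)^2$. $\square$

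## 3 Branching trees and Pareto optimality conditions

Fix $\bar z\in\Omega$ and put

$$\mathcal I_a=\{j\mid a_j(\bar z)=0\},\qquad \alpha=\{i\mid A_i(\bar z)=0<B_i(\bar z)\},$$
$$\beta=\{i\mid A_i(\bar z)=B_i(\bar z)=0\},\qquad \gamma=\{i\mid A_i(\bar z)>0=B_i(\bar z)\}.$$

Throughout this section, $b,A,B$ are differentiable at $\bar z$, and the functions $c_k$ and $a_j$ $(j\in\mathcal I_a)$ have upper convexificators there. For differentiable functions we use the gradient. A point $\bar z$ is *Pareto optimal* if no $z\in\Omega$ satisfies $c(z)\le c(\bar z)$ and $c(z)\ne c(\bar z)$. It is *weakly Pareto optimal* if no $z\in\Omega$ satisfies $c(z)<c(\bar z)$. The local notions are defined in the usual way.

**Definition 3.1.** A *Pareto multiplier* is a tuple $(\lambda,\eta,\xi,\mu,\nu)$ with $\lambda>0$, $\sum_k\lambda_k=1$, $\eta\ge0$ and

$$0\in\sum_{k=1}^r\lambda_k\operatorname{co}\partial^*c_k(\bar z)+\sum_{j\in\mathcal I_a}\eta_j\operatorname{co}\partial^*a_j(\bar z)+\sum_j\xi_j\nabla b_j(\bar z)-\sum_{i\in\alpha\cup\beta}\mu_i\nabla A_i(\bar z)-\sum_{i\in\gamma\cup\beta}\nu_i\nabla B_i(\bar z). \tag{3.1}$$

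Its *biactive part* is the vector $y\in\mathbb R^E$, $E=\beta\times\{0,1\}$, given by $y(i,0)=\mu_i$ and $y(i,1)=\nu_i$. The set of all biactive parts is denoted by $\mathcal M$, and $d:=\dim\operatorname{aff}\mathcal M$.

The set $\mathcal M$ is convex. To bound $d$, choose one element from each convexificator. Let $\kappa$ be the dimension of the space $W$ spanned by differences of elements of the same convexificator. Let $\delta$ be the dimension of the space of linear relations among the chosen elements for the $a_j$ and the gradients in (3.1). With the chosen elements inserted, the right side of (3.1) is a vector of $W$. This vector and $\lambda$ determine the other multipliers up to a linear relation. Hence

$$d\le r-1+\delta+\kappa. \tag{3.2}$$

For smooth data with linearly independent active constraint gradients, this gives $d\le r-1$.

For a partial branch $\tau$, let $\Omega(\tau)$ be the set defined by $a\le0$, $b=0$, $A\ge0$, $B\ge0$, $A_\alpha=0$, $B_\gamma=0$ and

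$$B_i=0\ \text{ if }(i,0)\in\tau,\qquad A_i=0\ \text{ if }(i,1)\in\tau .$$

Complementarity is dropped at the indices of $\beta$ that $\tau$ leaves unassigned. A point of $\mathcal M$ closes $\tau$ exactly when it comes from a Kuhn–Tucker multiplier, with positive objective weights, for the problem on $\Omega(\tau)$.

**Definition 3.2.** Let $\mathcal M\subseteq\mathbb R^E$ be convex. A partial branch is *closed* if some point of $\mathcal M$ closes it. A *branching tree* has the root $\emptyset$, and each inner node $\tau$ has two children $\tau\cup\{(i,0)\}$ and $\tau\cup\{(i,1)\}$, where $i$ is unassigned in $\tau$. It is a *certificate tree* if all its leaves are closed.

Strong Pareto stationarity means that there is a certificate tree of depth zero. A certificate tree of some depth exists exactly when every branch is closed.

To relate this to optimality, let $Q^k=\{z\in\Omega\mid c_l(z)\le c_l(\bar z),\ l\ne k\}$. Let $\mathcal L$ be the set of all $h$ satisfying

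$$c_k^-(\bar z;h)\le0\ \ (1\le k\le r),\qquad a_j^-(\bar z;h)\le0\ \ (j\in\mathcal I_a),\qquad \nabla b(\bar z)h=0,$$
$$\nabla A_\alpha(\bar z)h=0,\qquad \nabla B_\gamma(\bar z)h=0,\qquad 0\le\nabla A_\beta(\bar z)h\perp\nabla B_\beta(\bar z)h\ge0 .$$

As in [2], MOMPEC-GA-CQ means $\mathcal L\subseteq\bigcap_k\mathcal T(Q^k,\bar z)$, and MOMPEC-GG-CQ means $\mathcal L\subseteq\bigcap_k\operatorname{cl}\operatorname{co}\mathcal T(Q^k,\bar z)$. The next proposition uses standard arguments.

**Proposition 3.3.**

*(i) Let $\bar z$ be locally Pareto optimal. Let the $c_k$ be Lipschitz near $\bar z$ and directionally differentiable at $\bar z$, and let the convexificators be finite sets. Suppose that MOMPEC-GA-CQ holds, or that MOMPEC-GG-CQ holds and each $c_k'(\bar z;\cdot)$ is concave. Then every branch is closed.*

*(ii) Let every branch be closed. Suppose that $b,A,B$ are affine, the active $a_j$ are $\partial^*$-quasiconvex at $\bar z$, and the $c_k$ are both $\partial^*$-pseudoconvex and $\partial^*$-quasiconvex at $\bar z$. Then $\bar z$ is locally Pareto optimal.*

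**Proof.** (i) Local Pareto optimality gives $c_k\ge c_k(\bar z)$ on $Q^k$ near $\bar z$. By the Lipschitz property, $c_k'(\bar z;\cdot)\ge0$ on $\mathcal T(Q^k,\bar z)$. If this continuous function is concave, the inequality extends to the closed convex hull. In both cases $c_k'(\bar z;\cdot)\ge0$ on $\mathcal L$.

Fix a branch $\sigma$ and an index $k$. Consider the finite linear system in $h$ consisting of:

- the linearized constraints on $b,A,B$ for the branch $\sigma$;
- $\langle\zeta,h\rangle\le0$ for all $\zeta$ in all the convexificators;
- $\langle\zeta,h\rangle<0$ for all $\zeta\in\partial^*c_k(\bar z)$.

A solution would lie in $\mathcal L$ and have $c_k'(\bar z;h)<0$, so there is none. Motzkin's theorem of the alternative yields (3.1) with $\lambda\ge0$, $\lambda_k>0$, $\eta\ge0$ and biactive part nonnegative on $\sigma$. Add these relations over $k$ and normalize.

(ii) Every $z\in\Omega$ close to $\bar z$ lies in $\Omega(\sigma)$ for some branch $\sigma$. Suppose that $c(z)\le c(\bar z)$ and $c(z)\ne c(\bar z)$. Take a multiplier closing $\sigma$ and pair (3.1) with $z-\bar z$. The objective terms have a negative sum and all other terms are nonpositive, a contradiction. $\square$

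**Example 3.4.** Minimize $(u-2v,\ v-2u)$ subject to $0\le u\perp v\ge0$. The origin is Pareto optimal, and the constraint gradients are independent. Every Pareto multiplier has $\mu=\lambda_1-2\lambda_2$ and $\nu=\lambda_2-2\lambda_1$. Thus $\mu+\nu=-1$, and the root is not closed. The weights $(2/3,1/3)$ and $(1/3,2/3)$ close its two children.

The upper bound rests on the following lemma. Its fixed point argument is related to that of Harder [10]. Without the prescribed branch, its conclusion is a case of the colorful Helly theorem of Kalai and Meshulam [14].

**Lemma 3.5.** *Let $\mathcal M\subseteq\mathbb R^E$ be convex of dimension $d$, and let every branch be closed. Then each branch is closed by a point of $\mathcal M$ with at most $d$ negative entries.*

**Proof.** Choose one closing point for each branch, and let $Y\subseteq\mathcal M$ be their convex hull. Fix a branch $\sigma=\{e_i\mid i\in\beta\}$.

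Choose $\varepsilon\in\mathbb R^\beta$, $\varepsilon>0$, so that at each $y\in\mathcal M$ at most $d$ of the numbers $y(e_i)+\varepsilon_i$ vanish. Almost every $\varepsilon$ has this property, because the projection of $\mathcal M$ to any $d+1$ coordinates lies in a hyperplane. Define a continuous map $\psi:Y\to\mathbb R^E_+$ by

$$\psi(y)(e_i)=(y(e_i)+\varepsilon_i)^-,\qquad \psi(y)(\bar e_i)=(y(e_i)+\varepsilon_i)^+\,y(\bar e_i)^- .$$

By Brouwer's theorem, some $y\in Y$ is the projection of $y+\psi(y)$ onto $Y$. Thus $\langle\psi(y),y'-y\rangle\le0$ for all $y'\in Y$.

The support of $\psi(y)$ is a partial branch. Hence some $y'\in Y$ has $\langle\psi(y),y'\rangle\ge0$, and therefore

$$0\le\langle\psi(y),y\rangle\le-\sum_i\big((y(e_i)+\varepsilon_i)^-\big)^2-\sum_i(y(e_i)+\varepsilon_i)^+\big(y(\bar e_i)^-\big)^2 .$$

It follows that $y(e_i)\ge-\varepsilon_i$ for all $i$. Moreover, $y(\bar e_i)<0$ only if $y(e_i)+\varepsilon_i=0$, which happens for at most $d$ indices. Let $\varepsilon\to0$. Any cluster point of the resulting points of $Y$ has the required properties. $\square$

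Consider the following *branching rule*. If a node $\tau$ is not closed, Helly's theorem gives a set $F\subseteq\{e\mid\bar e\notin\tau\}$ with $|F|\le d+1$ such that no point of $\mathcal M$ is nonnegative on $F$. Branch successively on all unassigned indices occurring in $F$. Call this one *round*, and repeat at each resulting node that is not closed.

**Theorem 3.6.** *Let $\mathcal M\subseteq\mathbb R^E$ be convex of dimension $d$, and let every branch be closed. For any choice of the sets $F$, the rule stops after at most $d$ rounds along each path. It produces a certificate tree of depth at most $d^2$, and hence with at most $2^{d^2}$ leaves.*

**Proof.** No branch contains $F$, since every branch is closed. So $F$ contains two opposite literals and involves at most $d$ indices. Each round therefore adds at most $d$ to the depth.

Suppose that $\emptyset=\tau_0\subseteq\tau_1\subseteq\dots\subseteq\tau_d$ are reached in successive rounds and that none of them is closed. Extend $\tau_d$ to a branch $\sigma$, and take $y$ from Lemma 3.5. The set $Z=\{e\mid y(e)<0\}$ has at most $d$ elements, and their opposites lie in $\sigma$.

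The set $F$ used in round $t$ contains some $e\in Z$. Then $\bar e\in\sigma\setminus\tau_{t-1}$, so the index of $e$ is unassigned before this round. After the round, $\bar e\in\tau_t$. Each round thus accounts for a new element of $Z$. Consequently $\bar e\in\tau_d$ for all $e\in Z$, and $y$ closes $\tau_d$. This is a contradiction. $\square$

The counting in this proof is the classical comparison of decision trees with certificates; see [5].

**Corollary 3.7.** *Under the assumptions of Proposition 3.3(i), there is a certificate tree of depth at most $(r-1+\delta+\kappa)^2$. If all data are affine and the active constraint gradients are linearly independent, then $\bar z$ is locally Pareto optimal if and only if it has a certificate tree of depth at most $(r-1)^2$.*

**Proof.** Combine (3.2), Proposition 3.3 and Theorem 3.6. For affine data, every $h\in\mathcal L$ is a feasible direction of each $Q^k$, so MOMPEC-GA-CQ holds. $\square$

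## 4 Lower bounds for branching trees

Call (1.1) *elementary* if its objectives are linear and its only constraints are $x\ge0$ and $0\le u\perp v\ge0$, where $z=(x,u,v)$. At the origin, the active constraint gradients of such a problem are linearly independent.

**Theorem 4.1.** *Let $r$ be sufficiently large, and now write $d=r-1$. There are elementary problems with $r$ objectives, for which the origin is Pareto optimal, with the following properties at the origin.*

*(i) In the first problem, every certificate tree has depth at least $d^2\,2^{-20\sqrt{\log d}}$.*

*(ii) In the second, a list of at most $2^d$ Pareto multipliers closes all branches, but every certificate tree has at least $2^{3K^3}$ leaves, where $K=\lfloor\sqrt{d/146}\rfloor$.*

Call a finite set $P\subseteq\mathbb R^E$ *total* if every branch is closed by a member of $P$. Its members are called *rows*. A certificate tree for $P$ is one for $\mathcal M=\operatorname{co}P$. By the next lemma, it suffices to construct total sets.

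**Lemma 4.2.** *Let $P$ be total, with $\dim\operatorname{aff}P\le d$ and $d\ge1$. There is an elementary problem with $d+1$ objectives for which the origin is Pareto optimal and $\mathcal M=\operatorname{co}P$. In this problem, $\tau$ is closed whenever the origin is weakly Pareto optimal on $\Omega(\tau)$.*

**Proof.** Write $\operatorname{co}P=\Psi(Y)$, where $\Psi:\mathbb R^d\to\mathbb R^E$ is affine and $Y$ is a polytope. Describe $Y$ by finitely many affine inequalities $g_l\ge0$. Choose a simplex with vertices $q_1,\dots,q_{d+1}$ that contains $Y$ in its interior. With variables $x_l\ge0$ and $z_e\ge0$, subject to $z_ez_{\bar e}=0$, put

$$c_k(z)=\sum_lg_l(q_k)\,x_l+\sum_{e\in E}\Psi(q_k)(e)\,z_e .$$

For $q=\sum_k\lambda_kq_k$ with $\sum_k\lambda_k=1$, condition (3.1) reads $\eta_l=g_l(q)$ and $y=\Psi(q)$. Now $\eta\ge0$ means $q\in Y$, and this forces $\lambda>0$. Hence $\mathcal M=\operatorname{co}P$.

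The positive variables $z_e$ of a feasible point lie in one branch. A multiplier closing that branch gives $\sum_k\lambda_kc_k(z)\ge0$, so the origin is Pareto optimal.

Finally, $\Omega(\tau)$ is an orthant. If $c(z)<0$ has no solution in it, Ville's theorem of the alternative gives $\lambda\ge0$ with $\sum_k\lambda_k=1$ and $\sum_k\lambda_kc_k\ge0$ on $\Omega(\tau)$. Then $q\in Y$, and $\Psi(q)$ closes $\tau$. $\square$

We view branching as asking for the values of binary variables, with answers supplied by an adversary.

**Definition 4.3.** A *scheme with $\Lambda$ labels* consists of a total set $P$ and a subset $L$ of *marked* rows. Each $y\in L$ has a label in $\mathbb Z_\Lambda$, a partial branch $\rho_y$ called its *cell*, and a vector $w^y\ge0$ supported in $\rho_y$, such that

$$y=0\ \text{ on }\rho_y,\qquad \langle p,w^y\rangle<0\ \text{ for all }p\in P\setminus\{y\}. \tag{4.1}$$

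For positive integers $s,g,D$, the scheme has *type* $(s,g,D)$ if:

- $|\rho_y|\le s$ for all $y\in L$, $\ |L|\le2^s$, and $\dim\operatorname{span}L\le s$;
- $\dim\operatorname{span}P\le g$;
- an adversary can answer any adaptive sequence of fewer than $D$ questions so that every label is carried by a marked row whose cell is consistent with the answers.

By (4.1), $y$ is the only point of $\operatorname{co}P$ that is nonnegative on $\rho_y$. A point closing $\tau$ is nonnegative on every cell consistent with $\tau$. So a node consistent with the cells of two different marked rows is not closed. If $\Lambda\ge2$, following the adversary down a tree shows that

$$\text{every certificate tree for a scheme of type }(s,g,D)\text{ has depth at least }D. \tag{4.2}$$

To verify (4.1), it is enough to find nonnegative vectors $w_1,\dots,w_J$ supported in $\rho_y$ such that, for each row $p\ne y$, the sequence $\langle p,w_1\rangle,\dots,\langle p,w_J\rangle$ has a first nonzero term and this term is negative. One then takes $w^y=\sum_j\varepsilon^jw_j$ with $\varepsilon>0$ small. We call this the *lexicographic test*.

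The first construction places several schemes in series. Their unmarked rows share one subspace, so the parameter $g$ is not multiplied.

**Lemma 4.4.** *From a scheme of type $(s,g,D)$ and a positive integer $J$, one obtains a scheme of type $(Js,\ g+4Js,\ JD)$ with the same number of labels.*

**Proof.** Take $J$ disjoint copies of the variables. The marked rows are the tuples $(y_1,\dots,y_J)\in L^J$. The cell of a tuple is the union of the cells, and its label is the sum of the labels.

Let $V$ be given by Lemma 2.1. For each $q\in P\setminus L$ and $y\in L$, fix $q^y\in q+V$ that is nonnegative and vanishes on $\rho_y$. Fix also a nonnegative $q^0\in q+V$. Let $\varepsilon>0$ be small. For $1\le t\le J$, $\ y_1,\dots,y_{t-1}\in L$ and $q\in P\setminus L$, add the unmarked row $p$ with blocks

$$p_j=\begin{cases}y_j+\varepsilon^{t-j}q^{y_j},&j<t,\\ q,&j=t,\\ \varepsilon^{t-j}q^0,&j>t.\end{cases}$$

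*Totality.* Given a branch, choose a closing row in each copy. If all these rows are marked, use their tuple. Otherwise let $t$ be the first copy with an unmarked row, and use the row above.

*Dimension.* Every row lies in

$$\{(\varepsilon^{-j}q)_{j=1}^J\mid q\in\operatorname{span}P\}+(\operatorname{span}L+V)^J .$$

This space has dimension at most $g+J(3s+1)\le g+4Js$. The bounds on the marked rows are immediate.

*Condition (4.1).* For a marked tuple $(y'_1,\dots,y'_J)$, apply the lexicographic test to $w^{y'_1},\dots,w^{y'_J}$, placed in the respective copies. Against another marked tuple, the first differing block gives the first nonzero term, which is negative.

Now take an unmarked row $p$ as above. A block $j<t$ with $y_j=y_j'$ gives zero. A block $j<t$ with $y_j\ne y_j'$ gives a negative number, provided $\varepsilon$ is small. The block $t$ gives a negative number.

*The adversary.* In each copy, use the given strategy for the first $D-1$ questions. Before answering a further question in that copy, fix a consistent cell and answer in accordance with it from then on. After fewer than $JD$ questions, some copy has received fewer than $D$. Every label is available in that copy, and at least one is available in each other copy. So every sum is available. $\square$

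The second construction uses a variant of the pointer functions of [9]. For a positive integer $N$, a *register* has $2N$ *slots*. Each slot has three binary variables: a *flag*, a *switch* and a *bit*. The *content* $\theta\in\{0,1\}^{4N}$ lists the switches and bits. Its *message* in $\{0,1\}^N$ consists of the bits in the first $N$ slots whose switch is $1$, padded with zeros if necessary.

We use the following *register strategy* for $K$ registers. A slot is *touched* when one of its variables is first asked for. In each register, the first $N-1$ touched slots receive (flag, switch, bit) $=(1,0,0)$, and later ones receive $(0,0,0)$. After fewer than $KN$ questions, two properties hold.

- **(R1)** Some register has at most $N-1$ touched slots. Consistently with the answers, all its flags can be $1$, and each message can be realized by at least two contents.
- **(R2)** In every register, at least $N$ flags can consistently be $0$.

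**Lemma 4.5.** *Let a scheme with $\Lambda$ labels have type $(s,g,D)$. Let $J,K$ be positive integers with $K\le\min\{s,\Lambda\}$ and $\Lambda J(4s)^K\le2^s$. Then there is a scheme with $\Lambda$ labels of type*

$$\big(17s,\ \ Jg+8Js+18s,\ \ \min\{JD,\,2Ks\}\big).$$

**Proof.** Take $J$ disjoint copies of the scheme and $K$ registers with $N=2s$. Fix a surjection $\pi:\mathbb Z_\Lambda\to\{1,\dots,K\}$. We say that a marked row of the given scheme *points to* register $j$ if $\pi$ maps its label to $j$.

A *description* for register $j$ consists of:

- a label in $\mathbb Z_\Lambda$;
- one slot in each other register;
- one of the $J$ copies, and a marked row $y$ of that copy pointing to $j$.

Descriptions exist because every label is carried by a marked row. There are at most $\Lambda(4s)^KJ\,2^s\le2^N$ of them. For each $j$, fix a surjection from messages onto descriptions.

*Marked rows.* There is one marked row $p_{j,\theta}$ for each register $j$ and content $\theta$. Take the description given by the message of $\theta$. It supplies the label. The cell states that all flags of register $j$ are $1$, that its content is $\theta$, and that the flag of the described slot in each other register is $0$. The cell also contains $\rho_y$ in the described copy.

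Fix $0<\varepsilon<1/(4N)$. With brackets denoting indicators, the entries of $p_{j,\theta}$ are:

- $-1$ on every literal stating that a flag of register $j$ is $0$;
- $\varepsilon[j'\ne j]-\varepsilon[v\ne\theta_t]$ on the literal stating that content position $t$ of register $j'$ equals $v$;
- $0$ on all other literals.

This row vanishes on its cell. It closes every branch in which register $j$ has all flags $1$ and content $\theta$.

A cell has at most $6N+K+s\le14s$ literals, and there are $K2^{4N}\le2^{9s}$ marked rows. Each marked row is a vector depending only on $j$, plus a combination of $8N$ fixed vectors indexed by $(t,v)$. So the marked rows span a space of dimension at most $K+8N\le17s$.

*Unmarked rows.* Choose any row $q_m\in P$ in each copy $m$. For each $m$ with $q_m$ marked, select a flag in the register to which $q_m$ points. Every such choice gives one new row, defined as follows.

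The row equals $q_m$ on copy $m$. It vanishes on all content literals and on all literals "flag $=0$". On the literals "flag $=1$" it is a vector that equals $-1$ at the selected flags, vanishes at the other flags of the registers pointed to, and is nonnegative elsewhere.

At most $2NJ$ values are prescribed in this last vector. By Lemma 2.1, all these vectors can be taken from one subspace of dimension at most $4NJ+1$. The span of all rows therefore has dimension at most $Jg+17s+8Js+1$.

*Totality.* If some register has all flags $1$ in a given branch, a marked row closes the branch. Otherwise choose a closing row $q_m$ in each copy, and select only flags that are $0$ in the branch. The resulting unmarked row closes it.

*Condition (4.1).* Fix $p_{j,\theta}$, with described copy $m$ and described row $y$. Let $w_1$ be $w^y$ placed in copy $m$. Let $w_2$ be the indicator of the register literals in the cell. There are four cases.

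1. For $p=p_{j',\theta'}$ with $j'\ne j$, we have $\langle p,w_1\rangle=0$ and $\langle p,w_2\rangle\le-1+4N\varepsilon<0$.
2. For $p=p_{j,\theta'}$ with $\theta'\ne\theta$, we have $\langle p,w_1\rangle=0$ and $\langle p,w_2\rangle\le-\varepsilon$.
3. For an unmarked row $p$ with $q_m\ne y$, we have $\langle p,w_1\rangle<0$.
4. For an unmarked row $p$ with $q_m=y$, we have $\langle p,w_1\rangle=0$. Since $y$ points to $j$, a flag of register $j$ is selected, and $\langle p,w_2\rangle\le-1$.

So the lexicographic test applies.

*The adversary.* Use the register strategy in the registers. In each copy, use the given strategy for $D-1$ questions and answer arbitrarily afterwards.

Suppose that fewer than $\min\{JD,KN\}$ questions have been asked. Take a register $j$ as in (R1) and a copy that has received fewer than $D$ questions. That copy has a marked row pointing to $j$ whose cell is consistent with the answers. By (R2), each other register has a flag that can be $0$. Together with any label, these data form a description. By (R1), its message can still be written in register $j$. $\square$

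**Proof of Theorem 4.1(i).** Let $T\ge8$, and put

$$J=2^T,\qquad \Lambda=2^{T^2},\qquad s_t=2^{T+t(T+5)} .$$

We construct schemes with $\Lambda$ labels of type $(s_t,\ Js_t,\ J^{2t})$ for $t=0,\dots,T$. The alternation of two constructions follows [1].

For $t=0$, use $T^2$ variables. For each branch $\sigma$, take the row that equals $0$ on $\sigma$ and $-1$ elsewhere, with cell $\sigma$ and with the indicator of $\sigma$ as its vector $w$. Mark all rows and give them distinct labels. Since $2T^2\le2^T$, this scheme has the required type.

Let $t<T$, and put $S=Js_t$ and $K=J^{t+1}$. Lemma 4.4 gives a scheme of type $(S,\ 5S,\ J^{2t+1})$. We have $K\le\Lambda$, $\ 2^TK\le S$ and $4S\le s_T=2^{T^2+6T}$. Therefore

$$\log\big(\Lambda J(4S)^K\big)\le K(2T^2+7T)\le2^TK\le S,$$

and Lemma 4.5 applies. It gives a scheme of type $(17S,\ 13JS+18S,\ J^{2t+2})$. Since $s_{t+1}=32S$, this completes the induction.

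The last scheme spans a space of dimension at most $2^{T^2+7T}$. By (4.2), it requires depth $2^{2T^2}$.

For $\log d\ge120$, take the largest $T\ge8$ with $T^2+7T\le\log d$. Then $T^2+9T+8>\log d$, and so

$$2T^2\ge2\log d-20T\ge2\log d-20\sqrt{\log d}.$$

Lemma 4.2 completes the proof. $\square$

For the number of leaves, we nest copies of one total set inside another.

**Lemma 4.6.** *Let $\mathcal R$ be a family of pairwise conflicting, nonempty partial branches in $E_0$, each of size at most $s$. Let $P'\subseteq\mathbb R^{E'}$ be total, and let $g$ be an integer with $g\ge|E_0|$ and $g\ge s+\dim\operatorname{aff}P'$. There is a total set $P$, on $E_0$ together with one copy of $E'$ for each $\rho\in\mathcal R$, such that:*

*(a) $\dim\operatorname{aff}P\le g$ and $|P|\le2^{|E_0|/2}+2^s|P'|$;*

*(b) no point of $\operatorname{co}P$ is nonnegative on two different members of $\mathcal R$;*

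*(c) if a point of $\operatorname{co}P$ is nonnegative on $\rho\in\mathcal R$, then its block in the copy indexed by $\r� ho$ lies in $\operatorname{co}P'$.*

**Proof.** Work in $U=\mathbb R^{E_0}\times\mathbb R^{g-|E_0|}$, and put $h_\rho(u)=\sum_{e\in\rho}u(e)$. We first choose points whose last $g-|E_0|$ coordinates are zero.

- For $\rho\in\mathcal R$, let $u_\rho$ equal $0$ on $\rho$, $\ -2s$ on the opposites of its literals, and $1$ on the rest of $E_0$.
- For each branch $\sigma$ of $E_0$ containing no member of $\mathcal R$, let $u_\sigma$ equal $0$ on $\sigma$ and $-1$ on the rest of $E_0$.

Then $h_\rho(u_\rho)=0$, and $h_\rho$ is negative at all the other points just defined.

The subspace $\{u\mid u=0\text{ on }\rho\}$ has dimension at least $g-s$. So there is an injective affine map $\Gamma_\rho$ from $\operatorname{aff}P'$ into it. Replace $u_\rho$ by the *cluster* $u_\rho+\Gamma_\rho(P')$. Scale $\Gamma_\rho$ so that the positive coordinates of $u_\rho$ stay positive on the cluster, and all $h_{\rho'}$ with $\rho'\ne\rho$ stay negative on it.

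Let $X$ consist of the clusters and the points $u_\sigma$. Then $h_\rho$ vanishes on the cluster of $\rho$ and is negative on the rest of $X$.

Let $\Delta_\rho:U\to\mathbb R^{E'}$ be an affine left inverse of $\Gamma_\rho$. Map $u\in U$ to the vector whose block on $E_0$ is that of $u$, and whose block in the copy $\rho$ is

$$\Delta_\rho(u-u_\rho)-C\,h_\rho(u)\mathbf 1 .$$

Choose $C$ so large that this block is nonnegative at all points of $X$ outside the cluster of $\rho$. Let $P$ be the image of $X$ under this affine map.

Suppose that a branch contains some $\rho\in\mathcal R$. Choose $p\in P'$ closing its restriction to the copy $\rho$. Then the image of $u_\rho+\Gamma_\rho(p)$ closes the branch. Every other branch is closed by the image of some $u_\sigma$. So $P$ is total.

The members of $\mathcal R$ extend to disjoint sets of branches, each of proportion at least $2^{-s}$. Hence $|\mathcal R|\le2^s$, and (a) follows.

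A point of $\operatorname{co}X$ that is nonnegative on $\rho$ has $h_\rho\ge0$. It therefore lies in the convex hull of the cluster of $\rho$. This proves (b) and (c). $\square$

**Proof of Theorem 4.1(ii).** Take $K$ registers with $N=4K$.

*Step 1: a conflicting family.* There is a map $\varphi:\{0,1\}^N\to\{1,\dots,2N\}^K$ whose image meets every product of $K$ sets of size at least $N$. Indeed, there are at most $2^{8K^2}$ such products. A uniformly random map misses a given one with probability at most

$$(1-2^{-K})^{2^N}\le\exp(-8^K)<2^{-8K^2}.$$

For each register $j$ and content $\theta$, form a cell as follows. All flags of register $j$ are $1$ and its content is $\theta$. In each other register, the flag specified by the value of $\varphi$ at the message of $\theta$ is $0$.

These cells conflict pairwise and have at most $25K$ literals. By (R1), (R2) and the choice of $\varphi$, the register strategy keeps two of them consistent with the answers through $H:=3K^2$ questions.

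Now replace each variable by the sum modulo $2$ of two new variables, as in [20]. Replace each cell by all assignments to the relevant new variables that induce it. This gives a pairwise conflicting family $\mathcal R$ with $s=50K$, on a set $E_0$ of $96K^2$ literals.

*Step 2: nesting.* Let $P_0$ be the one-point total set on no variables. Obtain $P_t$ from $P_{t-1}$ by Lemma 4.6, with $g=96K^2+50Kt$. Then

$$\dim\operatorname{aff}P_K\le146K^2\le d,\qquad |P_K|\le(K+1)\,2^{98K^2}\le2^d .$$

*Step 3: counting leaves.* We use the Prover–Delayer method of Pudlák and Impagliazzo [18]. The adversary may answer a question by tossing a fair coin. We claim that for $P_t$ there is a strategy under which the answers form a closed partial branch only after at least $tH$ tosses.

This is trivial for $t=0$. For $t\ge1$, use the strategy for $P_{t-1}$ separately in every copy. On $E_0$, answer the first question about each pair of new variables by a toss. At the second question, consult the register strategy, and answer so that the sum has the value it prescribes. After $H$ consultations, fix a consistent cell from Step 1. Take later sums from that cell, or take them to be $0$ where it prescribes nothing.

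Some $\rho\in\mathcal R$ is consistent with the answers at all times. Until $H$ consultations have occurred, at least two are.

Suppose that the answers form a closed partial branch. A closing point is nonnegative on every consistent member of $\mathcal R$. By Lemma 4.6(b), there have been $H$ consultations, and so at least $H$ tosses on $E_0$. By Lemma 4.6(c), the answers in the copy of a consistent $\rho$ are closed for $P_{t-1}$. That copy accounts for at least $(t-1)H$ further tosses. The claim follows.

Under this strategy, each leaf of a certificate tree for $P_K$ is reached with probability at most $2^{-KH}$. So the tree has at least $2^{3K^3}$ leaves. Apply Lemma 4.2; the rows of $P_K$ give the required list of multipliers. $\square$

The results also describe global branch-and-bound for the problem

$$\min\ \langle f,z\rangle\quad\text{s.t. } Gz=g,\quad z\ge0,\quad z_ez_{\bar e}=0\ \ (e\in E), \tag{4.3}$$

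where the complementarity constraints involve disjoint pairs of variables. At a node $\tau$ we impose $z_{\bar e}=0$ for $e\in\tau$ and drop the remaining complementarity constraints. A tree *proves optimality* if the linear program at each leaf has value at least the optimal value $v^*$ of (4.3).

**Corollary 4.7.** *Let (4.3) be feasible and have $k$ equations, and let its linear relaxation have a finite value. Then some tree of depth at most $k^2$ proves optimality. For all large $k$, there are such problems that require depth $k^{2-o(1)}$, and others that require $2^{\Omega(k^{3/2})}$ leaves.*

**Proof.** Let $\mathcal M$ consist of the restrictions to $E$ of the vectors $f-G^{\mathsf T}\pi$ that are nonnegative on the unpaired variables and satisfy $\langle g,\pi\rangle\ge v^*$. This convex set has dimension at most $k$. The dual of every node problem is feasible, since the dual of the relaxation is. By linear programming duality, a node is closed exactly when its value is at least $v^*$. So Theorem 3.6 applies.

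For the lower bounds, take a problem of Theorem 4.1 with $r=k-1$. Minimize $t$ subject to its constraints, the inequalities $c_l(z)\le t$ for all $l$, and the requirement that the coordinates of $z$ sum to at most $1$. After adding slacks and splitting $t$, this is a problem (4.3) with $k$ equations. Its relaxation has a finite value, and $v^*=0$. If a node has nonnegative value, the origin is weakly Pareto optimal on $\Omega(\tau)$. By Lemma 4.2, that node is closed. $\square$

## 5 Conclusion

When every branch of a MOMPEC has a Pareto multiplier, the branching needed to certify this is controlled by the dimension $d$ of the multiplier set, whatever the number of biactive constraints. Depth $d^2$ always suffices, and the exponent $2$ cannot be lowered even for linear data with independent active gradients. A list of $2^d$ multipliers can certify a point for which every branching tree is superexponential in $d$.

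Two gaps remain. The bounds on the depth differ by a factor $2^{O(\sqrt{\log d})}$. The logarithm of the worst-case number of leaves is only shown to lie between $\Omega(d^{3/2})$ and $d^2$.

The lower bounds are asymptotic in the number of objectives, and their instances have very many variables. They concern branching on individual complementarity pairs, and we have not shown that they persist when cutting planes are added.
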